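# Optimal Shrinkage for Ordered Area Means When the Covariates Are Strong

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ordered small area means are often predicted by shrinking regression residuals and sorting the result. We ask how the best amount of shrinkage depends on the strength of the covariates. There are $m$ areas with iid errors, and the regression means are drawn from a smooth log-concave density with scale $b=m^{\alpha}$. Given a moment of order above four, the best linear factor in $[0,1]$ matches variances for $0<\alpha<1/3$, minimizes *absolute* error for $1/3<\alpha<1$, and is the BLUP factor for $\alpha>1$, all as $m\to\infty$. The loss is quadratic throughout. If all moments are finite and the random effects have infinite support, the best nonlinear rule for $1/(2k+1)<\alpha<1/(2k-1)$ asymptotically minimizes absolute error subject to matching $k$ moments. For $0<\alpha<1$ and finite moments we also find the Bayes risk with its constant. A distribution free predictor attains it when the regression coefficient and a regular error law are known.

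*Key words and phrases:* Constrained Bayes, Fay–Herriot model, order statistics, shrinkage, Wasserstein distance.

## 1 Introduction

Consider the model of Fay and Herriot (1979),

$$y_i=\theta_i+e_i,\qquad \theta_i=\boldsymbol x_i'\beta+u_i,\qquad i=1,\dots,m. \tag{1}$$

The $u_i$ are iid from $G$ and the $e_i$ are iid from $H$, with zero means and positive variances $\sigma_\theta^2$ and $\sigma^2$. Covariates, random effects and errors are mutually independent. Write

$$r_i=y_i-\boldsymbol x_i'\beta,\qquad \sigma_r^2=\sigma_\theta^2+\sigma^2,\qquad \gamma=\sigma_\theta^2/\sigma_r^2 .$$

The target is the ordered vector $\boldsymbol\theta_{()}=(\theta_{(1)}\le\dots\le\theta_{(m)})$, and the risk of a predictor is $E\|\hat{\boldsymbol\theta}_{()}-\boldsymbol\theta_{()}\|^2$. The simplest predictors sort the values $\boldsymbol x_i'\beta+\lambda r_i$. The choice $\lambda=\gamma$ sorts the best linear unbiased predictors (BLUPs).

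Without covariates, Malinovsky and Rinott (2010) placed the limiting optimal $\lambda$ in $[\gamma,\sqrt\gamma]$ and conjectured that it is $\sqrt\gamma$. Guha, Roy, Malinovsky and Datta (2016) found the limit, and showed that it equals $\sqrt\gamma$ only for special pairs $(G,H)$. They also proposed a version of the $\sqrt\gamma$ predictor for model (1), which they studied by simulation. Its advantage over the sorted BLUPs grew with $m$ and disappeared as $\beta$ grew.

That experiment suggests our question: what is the right shrinkage when $m$ and the spread $b$ of the regression means are both large? We show that the risk is a sum of two terms. One charges the predicted random effects for having the wrong moments. The other is proportional to their mean absolute error. The balance between the two determines the optimal linear factor (Theorem 2), the best risk of nonlinear shrinkage (Theorem 3), and the Bayes risk (Theorem 4). It also leads to a predictor that attains the Bayes risk with $G$ unknown (Theorem 5). The assumptions are listed in Sections 2 and 3.

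Each of the two terms has a precedent. Chen and Niles-Weed (2022) found the moment term for the Wasserstein distance between two sub-Gaussian *population* laws under heavy Gaussian smoothing. A mean absolute displacement governs the variance of a tagged particle in the collision models of Harris (1965) and Dürr, Goldstein and Lebowitz (1985), and we borrow their device of counting crossings. Berthet and Fort (2020) study the Wasserstein distance between paired normal samples with a fixed correlation. Here the correlation tends to one, and Theorem 1 gives both terms together, summed over all order statistics.

Moment constraints on shrinkage estimators go back to Louis (1984) and Ghosh (1992). Jaffe, Ignatiadis and Sen (2025) treat general constraints under squared error. In that literature the analyst chooses the constraints. Here the ordered loss determines how many moments to match, and it replaces squared error by absolute error.

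## 2 Prediction of ordered area means

Write $\boldsymbol x_i'\beta=\beta_0+bX_i$ with $b=b_m\to\infty$. The intercept does not affect the risks, so we set $\beta_0=0$. We use the following conditions.

- (A1): The $X_i$ are iid with a fixed positive, infinitely differentiable, log-concave density $p$. Each ratio $p^{(j)}/p$ has at most polynomial growth.
- (A2): $G$ and $H$ have a finite absolute moment of some order greater than four.
- (A3): $G$ and $H$ have finite moments of all orders, and $b=m^{\alpha+o(1)}$ with $0<\alpha<1$.

Normal and logistic densities satisfy (A1). Define

$$\rho(t)=\frac mb\,p\Big(\frac tb\Big),\qquad L=\text{length of }\{t:\rho(t)\ge1\}.$$

Thus $L$ measures the range over which at least one area is expected per unit length. If $m/b\to\infty$, then $L/b\to\infty$ and $L=O(b\log m)$. For standard normal $p$, $L\sim2b\sqrt{2\log(m/b)}$.

### 2.1 An expansion of the risk

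Let $(U_i,V_i)$, $i\le m$, be independent pairs, independent of the $X_i$ but not necessarily identically distributed. Let $(U,V)$ have their average law. Put

$$A_i=bX_i+U_i,\qquad B_i=bX_i+V_i,\qquad \mathcal R=E\sum_{i=1}^m(B_{(i)}-A_{(i)})^2 .$$

**Theorem 1.** *Assume (A1), $b\to\infty$ and $m/b\to\infty$. Fix an integer $k\ge2$ and constants $q>2k$ and $M$. With $\Delta_j=EV^j-EU^j$, let*

$$g=\sum_{j=1}^k\frac{(-1)^j\Delta_j}{j!\,b^j}\,p^{(j-1)},\qquad D=mb^2\int\frac{g^2}{p}.$$

*Then, uniformly over pairs with $E|U|^q+E|V|^q\le M$,*

$$\mathcal R=(1+o(1))\,D+L\,E|U-V|+o\big(L+mb^{2-2k}\big). \tag{2}$$

The proof is in the Appendix.

**Remark 1.** For standard normal $p$, orthogonality of the Hermite polynomials gives

$$D=m\sum_{j=1}^k\frac{\Delta_j^2}{j\,j!\,b^{2j-2}}.$$

The first nonzero term is $m$ times the expression of Chen and Niles-Weed (2022). The absolute error in (2) arises because the chance that a point $t$ separates $A_i$ from $B_i$ is proportional to $E|U_i-V_i|$. Sorting retains only the net number of such crossings.

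### 2.2 The optimal linear factor

Let $R(\lambda)$ be the risk of sorting $\boldsymbol x_i'\beta+\lambda r_i$, and let $\lambda_m^*$ minimize it over $[0,1]$. Let $(u,r)$ denote a copy of $(u_1,r_1)$, and put

$$\tau_m=\frac{m\sigma_r^4}{4b^2L}\int\frac{(p')^2}{p}.$$

**Theorem 2.** *Assume (A1), (A2) and $b\to\infty$.*

*(i) If $m/b\to\infty$ and $\tau_m\to\infty$, then $\lambda_m^*\to\sqrt\gamma$.*

*(ii) If $m/b\to\infty$ and $\tau_m\to\tau\in[0,\infty)$, then every limit point of $\lambda_m^*$ minimizes*

$$\tau(\lambda^2-\gamma)^2+E|\lambda r-u| \tag{3}$$

*over $[0,1]$, and $R(\lambda_m^*)/L$ tends to the minimum.*

*(iii) If $m/b\to0$, then $R(\lambda)/m\to E(\lambda r-u)^2$ uniformly on $[0,1]$, and $\lambda_m^*\to\gamma$.*

*Proof.* Apply Theorem 1 with $k=2$, $U=u$ and $V=\lambda r$. Then $\Delta_1=0$ and $\Delta_2=\sigma_r^2(\lambda^2-\gamma)$. Uniformly in $\lambda\in[0,1]$,

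$$R(\lambda)/L=\tau_m\{(\lambda^2-\gamma)^2+o(1)\}+E|\lambda r-u|+o(1).$$

This gives (i) and (ii). Part (iii) is proved in the Appendix. □

When $b=m^{\alpha+o(1)}$, the conclusions are as follows.

| Covariate strength | Limiting optimal factor |
|---|---|
| $0<\alpha<1/3$ | $\sqrt\gamma$ |
| $1/3<\alpha<1$ | a minimizer of $E\lvert\lambda r-u\rvert$ |
| $\alpha>1$ | $\gamma$ |

In the first range, the value conjectured by Malinovsky and Rinott is correct for every pair $(G,H)$ satisfying (A2). In the second range even their interval can fail, as Example 2 shows.

**Remark 2.** Unequal variances are covered by the same proof if the $\sigma_i$ are observed, bounded, iid, and independent of the covariates, the random effects and the standardized errors. Guha et al. sort $\boldsymbol x_i'\beta+\lambda z_i$ with $z_i=r_i/(\sigma_\theta^2+\sigma_i^2)^{1/2}$ and $\lambda=\sigma_\theta$. Over any fixed compact interval containing $[0,\sigma_\theta]$, the three limits become $\sigma_\theta$, a minimizer of $E|\lambda z-u|$, and $E(uz)$.

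### 2.3 Nonlinear shrinkage

A *rule* is a variable $V=\delta(r,\omega)$ with all moments finite, where $\omega$ is an independent uniform variable. The associated predictor sorts $\boldsymbol x_i'\beta+\delta(r_i,\omega_i)$, with iid $\omega_i$. Let $R_{\rm rule}$ be the infimum of the risk over all rules, which may depend on $m$, $G$ and $H$. Define

$$\kappa_k=\inf\big\{E|V-u|:\ V\text{ is a rule and }EV^j=Eu^j\text{ for }j=1,\dots,k\big\}.$$

**Theorem 3.** *Assume (A1), (A3), and that $G$ has infinite support. If*

$$\frac1{2k+1}<\alpha<\frac1{2k-1}$$

*for an integer $k\ge1$, then $R_{\rm rule}/L\to\kappa_k$.*

Consecutive constants $\kappa_k$ can coincide. Still, the normal model already has infinitely many real transitions among the exponents $1/3,1/5,1/7,\dots$

**Proposition 1.** *If $G$ and $H$ are normal, then $\kappa_1=E|\gamma r-u|$. The nondecreasing sequence $\kappa_k$ converges to $E|\sqrt\gamma\,r-u|$ and never reaches this limit.*

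Both results are proved in the Appendix.

### 2.4 The Bayes risk

Let $R_B$ be the smallest risk of any predictor when $G$, $H$ and $\beta$ are known. Let $\Pi_r$ be the conditional law of $u$ given $r$. Given $r$, let $u'$ be a second, independent draw from $\Pi_r$.

**Theorem 4.** *Under (A1) and (A3), $R_B/L\to\frac12E|u-u'|$.*

*Proof.* Put $\theta_i'=bX_i+u_i'$. Given the data, $\boldsymbol\theta_{()}$ and $\boldsymbol\theta'_{()}$ are iid, so $R_B=\frac12E\|\boldsymbol\theta_{()}-\boldsymbol\theta'_{()}\|^2$. Apply Theorem 1 to the pairs $(u_i,u_i')$, with $k$ such that $(2k-1)\alpha>1$. Then $D=0$ and $mb^{2-2k}=o(L)$. □

## 3 Empirical predictors

### 3.1 Plug-in linear predictors

Suppose that $\sigma^2$ is known and the number of covariates is fixed. Let $\hat{\boldsymbol r}$ be the vector of least squares residuals. Put $\hat\sigma_r^2=\|\hat{\boldsymbol r}\|^2/m$ and $\hat\gamma=(1-\sigma^2/\hat\sigma_r^2)_+$.

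**Proposition 2.** *Under (A2), replacing $\beta$ and $\gamma$ by these estimates changes $\sqrt{R(\gamma)}$ and $\sqrt{R(\sqrt\gamma)}$ by $O(1)$, uniformly in $\beta$.*

*Proof.* Let $\mathsf P$ be the projection on the covariates. Before sorting, the plug-in and oracle vectors differ by

$$(1-\lambda)\mathsf P\boldsymbol r+(\hat\lambda-\lambda)\hat{\boldsymbol r}.$$

Since $\mathsf P$ has bounded rank, $E\|\mathsf P\boldsymbol r\|^4=O(1)$. Hence $E(\hat\sigma_r^2-\sigma_r^2)^2=O(1/m)$. Also,

$$\hat\sigma_r|\sqrt{\hat\gamma}-\sqrt\gamma|\le\Big|\sqrt{(\hat\sigma_r^2-\sigma^2)_+}-\sigma_\theta\Big|+|\hat\sigma_r-\sigma_r|\le C|\hat\sigma_r^2-\sigma_r^2|,$$

and $|\hat\gamma-\gamma|\le2|\sqrt{\hat\gamma}-\sqrt\gamma|$. The difference of the two vectors therefore has bounded mean squared norm. Sorting does not increase Euclidean distance, and the triangle inequality finishes the proof. □

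### 3.2 Attaining the Bayes risk with $G$ unknown

In this subsection $\beta$ is known, and we add one condition.

- (A4): $H$ is known. It has a bounded, continuous, positive density, and its characteristic function has no zeros.

Theorem 1 indicates that only finitely many moments of $G$ need accurate estimates. For the rest of $G$, consistency suffices. Fix $k\ge2$ with $(2k-1)\alpha>1$, and let $d$ be the bounded Lipschitz metric.

1. Choose $\hat G$ to minimize, within $1/m$, the Kolmogorov distance between $\hat G*H$ and the empirical law of the $r_i$ (cf. Deely and Kruse, 1968). Let $\hat\Pi_r$ be the posterior under $\hat G$.

2. Let $\chi_j$ be the polynomial with $E\chi_j(w+e_1)=w^j$ for all $w$, and put $\hat\mu_j=m^{-1}\sum_i\chi_j(r_i)$. Call laws $Q_1,\dots,Q_m$ *calibrated* if
$$\Big|\frac1m\sum_i\int w^j\,Q_i(dw)-\hat\mu_j\Big|<\frac{b^{1/4}}{\sqrt m},\qquad j=1,\dots,2k+2 .$$
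Choose calibrated laws that minimize $m^{-1}\sum_id(Q_i,\hat\Pi_{r_i})$ within $1/m$. If there are none, let every $Q_i$ be the point mass at zero.

3. Draw $V_i\sim Q_i$ independently and sort $\boldsymbol x_i'\beta+V_i$. Let $\hat{\boldsymbol\theta}^{\,c}_{()}$ be the expectation of the sorted vector over these draws.

The choices can be made measurably by searching through finitely supported laws with rational atoms and weights. This restriction changes neither infimum.

**Theorem 5.** *Under (A1), (A3) and (A4), with $\beta$ known,*

$$E\|\hat{\boldsymbol\theta}^{\,c}_{()}-\boldsymbol\theta_{()}\|^2\big/R_B\to1 .$$

**Remark 3.** The risk per area is $m^{\alpha-1+o(1)}$, with no smoothness assumption on $G$. By contrast, with normal errors the minimax rate for estimating $G$ itself in Wasserstein distance is logarithmic (Dedecker and Michel, 2013). The proof reduces the risk to the continuous ranked probability score of the $Q_i$; see Gneiting and Raftery (2007) for that score.

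## 4 Examples

In both examples (A1) holds and $b=m^{\alpha+o(1)}$.

**Example 1.** Let $G$ and $H$ be normal. Then $\sqrt\gamma\,r$ has law $G$, so its moment term $D$ vanishes for every $k$. The errors $\gamma r-u$ and $\sqrt\gamma\,r-u$ are normal with variances $\sigma_\theta^2(1-\gamma)$ and $2\sigma_\theta^2(1-\sqrt\gamma)$. Theorems 1 and 2 give

$$\frac{R(\gamma)}{R(\sqrt\gamma)}\to
\begin{cases}\infty,&0<\alpha<1/3,\\[2pt] \sqrt{(1+\sqrt\gamma)/2},&1/3<\alpha<1,\\[2pt] (1+\sqrt\gamma)/2,&\alpha>1.\end{cases}$$

By Proposition 2, the plug-in predictors have the same limits. In their simulations with unequal variances, Guha et al. saw a slight advantage for the sorted BLUPs at large $\beta$ and attributed it to parameter estimation. The limits above show that, with equal variances, such an advantage is present even when all parameters are known.

For $0<\alpha<1$, Theorem 4 also gives

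$$R(\sqrt\gamma)/R_B\to2/\sqrt{1+\sqrt\gamma}\ \in(\sqrt2,2).$$

Under the conditions of Theorem 3, even the best nonlinear rule has limiting risk ratio at least $\kappa_1/(\frac12E|u-u'|)=\sqrt2$. Averaging after sorting, as in Section 3.2, removes this loss.

**Example 2.** Take standard normal errors and the scale mixture used by Guha et al.,

$$G=a^{-1}N(0,a-1)+(1-a^{-1})N\big(0,(a-1)^{-1}\big),$$

for which $\gamma=1/2$. Jensen's inequality gives $E|\lambda r-u|\ge\lambda E|e_1|$, while the value at $\lambda=0$ is $E|u|$. Every minimizer is therefore at most

$$E|u|/E|e_1|=2\sqrt{a-1}/a .$$

For $a=100$, the limiting optimal factor is $0.707$ in the first range, below $0.2$ in the second, and $0.5$ in the third. It is not monotone in the strength of the covariates, and it leaves $[\gamma,\sqrt\gamma]$.

## 5 Conclusion

With strong covariates, quadratic loss for the ordered means acts as absolute loss for the individual random effects, plus a penalty on their moments. The number of penalized moments is set by the ratio $\log m/\log b$.

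The results are asymptotic, and convergence may be slow because $L/b$ grows at most logarithmically. We have not treated bounded $b$, the window $b\asymp m$, or the boundary exponents in Theorem 3. Extending Theorem 5 to an estimated $\beta$ also remains open.

## Appendix

Throughout, $C$ denotes a constant that does not depend on $m$.

### Preliminaries

Let $N_A(t)=\#\{i:A_i\le t\}$, define $N_B$ likewise, and put $J(t)=N_B(t)-N_A(t)$. For $s>0$, let

$$N^+=N_A(t+s)-N_A(t),\qquad N^-=N_A(t)-N_A(t-s).$$

For real $v$ and $w$,

$$(v-w)_+^2=2\int_{\mathbb R}\int_0^\infty 1\{w\le t,\ v>t+s\}\,ds\,dt .$$

Exactly $(J-N^+)_+$ indices have $B_{(i)}\le t$ and $A_{(i)}>t+s$. Adding the mirror image of this count gives

$$\sum_i(B_{(i)}-A_{(i)})^2=\int\ell(t)\,dt,\qquad \ell(t)=2\int_0^\infty\{(J-N^+)_++(-J-N^-)_+\}\,ds. \tag{4}$$

This is a form of the distribution function formula for the quadratic transport cost; see Bobkov and Ledoux (2019). In terms of the unsorted pairs,

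$$\begin{aligned}J-N^+&=\#\{B_i\le t,\ A_i>t+s\}-\#\{B_i>t,\ A_i\le t+s\},\\ -J-N^-&=\#\{B_i>t,\ A_i\le t-s\}-\#\{B_i\le t,\ A_i>t-s\}.\end{aligned}\tag{5}$$

Dropping the subtracted counts shows that, for any Borel set $F$,

$$\int_F\ell\le\sum_i(U_i-V_i)^2\,1\{\text{the segment from }A_i\text{ to }B_i\text{ meets }F\}. \tag{6}$$

**Lemma 1.** *Fix $t$, numbers $\rho,S>0$ and $\epsilon\in(0,1/4)$. Put $\rho_\pm=(1\pm2\epsilon)\rho$.*

*(a) If $EN^\pm\le(1+\epsilon)\rho s$ for $s\le S$, then*
$$E\ell(t)\ge E\min\{J^2/\rho_+,\ \rho_+S^2\}-C_\epsilon/\rho .$$

*(b) If $EN^\pm\ge(1-\epsilon)\rho s$ for $s\le S$, and $\max_i|U_i-V_i|\le S$, then*
$$E\ell(t)\le EJ^2/\rho_-+C_\epsilon/\rho .$$

*Proof.* Each count $N=N^\pm$ is a sum of independent indicators, so $Ee^{aN}\le\exp\{(e^a-1)EN\}$ for real $a$. Combine this with $x_+\le e^{ax}/a$ for a small $a=a(\epsilon)>0$. In case (a) it bounds $E(N-\rho_+s)_+$ by $C_\epsilon e^{-c_\epsilon\rho s}$. In case (b) it gives the same bound for $E(\rho_-s-N)_+$.

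On $s\le S$, we may thus replace $N^\pm$ in (4) by $\rho_+s$ for the lower bound, or by $\rho_-s$ for the upper bound, at a cost of $C_\epsilon/\rho$. For (a), use

$$2\int_0^S(|J|-\rho_+s)_+\,ds\ge\min\{J^2/\rho_+,\ \rho_+S^2\}.$$

For (b), the integrand in (4) vanishes for $s>S$ by (5), and $2\int_0^\infty(|J|-\rho_-s)_+\,ds=J^2/\rho_-$. □

**Lemma 2.** *Assume (A1), $n/b\to\infty$ and $n\le b^{C}$. Let $I=\{x:p(x)\ge b/n\}$ and $\Lambda=\log(n\max p/b)$. Then $I\subset[-C'\log b,C'\log b]$, and*

$$\int_I\frac1p\le\frac{n|I|}{b\Lambda},\qquad \int_{I^c}p\le\frac{b|I|}{n\Lambda}.$$

*For each $\eta>0$, $p(x+w)/p(x)\to1$ uniformly over $x\in I$ and $|w|\le b^{-\eta}$.*

*Proof.* Log-concave densities have exponentially decaying tails, which gives the inclusion. Between a mode and either endpoint of $I$, the function $\log p$ falls by $\Lambda$. It lies above its chord on that interval, and below the extended chord beyond the endpoint. Integrating the resulting exponential bounds gives both inequalities. The last claim follows from the polynomial bound on $p'/p$. □

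### Proof of Theorem 1

Put

$$\mathcal E=L+mb^{2-2k},\qquad T=b^{2k/q},\qquad n=\min(m,b^{2k}),$$

and take $I$ from Lemma 2. If $m\le b^{2k}$, then $b|I|=L$. Otherwise $b|I|\le L$ and $L/(mb^{2-2k})\le Cm^{-1/(2k)}\log m$. In both cases,

$$b|I|=L+o(\mathcal E),\qquad \rho\ge1\text{ on }bI,\qquad\int_{bI}\frac{dt}{\rho(t)}\le\frac L\Lambda=o(\mathcal E). \tag{7}$$

In Steps 1–3 we assume $|U_i|,|V_i|\le T$.

*Step 1: the tails.* By (6) and Lemma 2,

$$E\int_{(bI)^c}\ell\le Cm\,P\{\operatorname{dist}(X_1,I^c)\le T/b\}=o(mb|I|/n).$$

This is $o(L)$ if $n=m$, and $o(mb^{1-2k}\log b)$ otherwise. So it is $o(\mathcal E)$.

*Step 2: reduction to crossings.* Fix $t\in bI$ and write $\rho=\rho(t)$. All estimates are uniform in $t$. By Lemma 2, $EN^\pm=(1+o(1))\rho s$ for $s\le S:=2T$.

The variable $J$ is the sum of the independent variables $\xi_i=1\{B_i\le t\}-1\{A_i\le t\}$. They satisfy $\max_iP(\xi_i\ne0)\le CT/b\to0$, and

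$$\nu:=\sum_iP(\xi_i\ne0)=E\Big|\int_U^V\rho(t-w)\,dw\Big|=(1+o(1))\,\rho\,E|U-V| .$$

Hence $\operatorname{Var}J=(1+o(1))\nu$ and $|EJ|\le\nu\le C\rho$. Since $\rho\ge1$,

$$EJ^4\le C\{(EJ)^4+\nu^2+\nu\}\le C\rho^2EJ^2 .$$

The inequality $\min(x,y)\ge x-x^2/y$ now gives

$$E\min\{J^2/\rho_+,\ \rho_+S^2\}\ge(1-CS^{-2})\,EJ^2/\rho_+ .$$

Apply both parts of Lemma 1, integrate using (7), and let $\epsilon$ decrease to zero after $m\to\infty$. We obtain

$$\mathcal R=(1+o(1))\int_{bI}\frac{(EJ)^2+\operatorname{Var}J}{\rho}\,dt+o(\mathcal E).$$

The variance contributes $L\,E|U-V|+o(\mathcal E)$.

*Step 3: the mean.* Let $F_X$ be the distribution function of $X_1$. For $x\in I$, Taylor's formula, (A1) and Lemma 2 give

$$EJ(bx)=mE\{F_X(x-V/b)-F_X(x-U/b)\}=m\big\{g(x)+O\big(b^{-k-1}(1+|x|)^Cp(x)\big)\big\}.$$

Therefore

$$\Big(\int_{bI}\frac{(EJ)^2}{\rho}\Big)^{1/2}=\Big(mb^2\int_I\frac{g^2}p\Big)^{1/2}+O(\sqrt m\,b^{-k}).$$

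The function $g$ lies in a fixed finite-dimensional subspace of $L^2(dx/p)$, and $I$ eventually contains every compact set. So $\int_Ig^2/p=(1+o(1))\int g^2/p$ uniformly. This proves (2) for bounded pairs.

*Step 4: truncation.* In general, replace $U_i$ by $U_i1\{|U_i|\le T\}$, and likewise $V_i$. Sorting is a contraction, so $\sqrt{\mathcal R}$ changes by at most

$$C\sqrt{mT^{2-q}}=C\sqrt m\,Tb^{-k}=o(\sqrt{\mathcal E}).$$

Each $\Delta_j/b^j$ changes by at most $MT^{j-q}b^{-j}\le Mb^{-2k}$. Hence $\sqrt D$ changes by $O(\sqrt m\,b^{1-2k})=o(\sqrt{\mathcal E})$. Finally, $E|U-V|$ changes by $o(1)$. Thus (2) for the truncated pairs implies (2) for the original pairs. □

### Proof of Theorem 2(iii)

Put $Z=u-\lambda r$. By contraction, $R(\lambda)\le mEZ^2$.

Fix $S$ and let $s\le S$. A given index belongs to a subtracted count in (5) with probability at most $(\max p)(S+E|Z|)/b=o(1/m)$, uniformly in $t$, $s$ and $\lambda$. Use $(n_1-n_2)_+\ge n_11\{n_2=0\}$ and independence across indices. This gives

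$$E(J-N^+)_+\ge(1-o(1))\,m\,P(B_1\le t,\ A_1>t+s),$$

and similarly for $-J-N^-$. Integrating in (4),

$$R(\lambda)\ge(1-o(1))\,2m\int_0^SE(|Z|-s)_+\,ds=(1-o(1))\,m\,E\{Z^2-(|Z|-S)_+^2\}.$$

Let $S\to\infty$. The convergence is uniform because $|Z|\le|u|+|r|$. The unique minimizer of $EZ^2$ is $\lambda=\gamma$. □

### Proof of Theorem 3

*Upper bound.* Take a fixed rule that matches $k$ moments, and apply Theorem 1 with $k+1$ in place of $k$. Since $\alpha>1/(2k+1)$, we have $D=O(mb^{-2k})$ and $mb^{-2k}=o(L)$. Hence $\limsup R_{\rm rule}/L\le\kappa_k$.

*Continuity in the constraints.* For $a\in\mathbb R^k$, let $\kappa(a)$ be the infimum of $E|V-u|$ over rules with $(EV^j)_{j\le k}=a$. Rules can be mixed, so $\kappa$ is convex. It is finite on the convex hull of the curve $(w,\dots,w^k)$.

The point $\mu=(Eu^j)_{j\le k}$ is interior to that hull. Otherwise a supporting hyperplane would give a nonconstant polynomial $f\ge0$ with $Ef(u)=0$, and $G$ would have finite support. Thus $\kappa$ is continuous at $\mu$ and has a subgradient there.

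*Small risk forces matching moments.* For the lower bound we may assume $\kappa_k>0$. Consider any rules $V=V_m$ with $\mathcal R\le CL$.

Choose $c>0$ so that $|Ee^{isX_1}|\ge1/2$ for $|s|\le kc$. A uniformly chosen sorted pair couples the laws of $A_1$ and $B_1$ with mean squared distance $\mathcal R/m$. Dividing by the characteristic function of $X_1$, we get

$$|Ee^{isV/b}-Ee^{isu/b}|\le\frac Cb\sqrt{\frac Lm}\le Cb^{-k-\eta},\qquad|s|\le kc, \tag{8}$$

for some $\eta\in(0,1)$, because $\alpha<1/(2k-1)$.

Define the rule $\tilde V=(b/c)\sin(cV/b)$. Since $\sin^j$ is a trigonometric polynomial of degree $j$, (8) gives

$$E\tilde V^j=E\{(b/c)\sin(cu/b)\}^j+O(b^{j-k-\eta})\to Eu^j,\qquad j\le k .$$

By continuity of $\kappa$, $\liminf E|\tilde V-u|\ge\kappa_k$.

*Large values are negligible.* Average the real part of the difference in (8) over $s\in[0,c]$. The function $1-(\sin w)/w$ is at least a constant times $\min(w^2,1)$, so

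$$E\min(V^2,b^2)\le Cb^{1-\eta}.$$

Now put $T=b^{1-\eta/2}$ and $\Gamma=\{|u|\le T,\ |V|\le T\}$. Then $E[\min(|V|,b);|V|>T]\le Cb^{-\eta/2}$. Since $u$ has all moments, $P(\Gamma^c)\to0$ and $E[|\tilde V-u|;\Gamma^c]\to0$. On $\Gamma$, $|\tilde V-V|\le C(T/b)^2(|V-u|+|u|)$. Therefore

$$\liminf E[\,|V-u|;\Gamma\,]\ge\kappa_k. \tag{9}$$

*Lower bound on the risk.* Use Lemma 2 with $n=m$. Since $\int_{bI}dt/\rho\le L/\Lambda$, the set $\{t:\rho(t)\ge\sqrt\Lambda\}$ has length $(1-o(1))L$. The following estimates hold uniformly on that set.

For $s\le1$,

$$EN^\pm\le s\{(1+o(1))\rho+Cm\,P(|u|>T)\}=(1+o(1))\rho s .$$

Next, $P(\xi_1\ne0)\le CT/b+P(\Gamma^c)\to0$. By (9), $mP(\xi_1\ne0)\ge(\kappa_k-o(1))\rho$. Hence $\operatorname{Var}J\ge(\kappa_k-o(1))\rho\to\infty$.

By the Berry–Esseen theorem, $J$ is within $o(1)$ in Kolmogorov distance of the normal law with the same mean and variance. Centering a normal variable decreases its absolute value stochastically. Lemma 1(a) with $S=1$ therefore gives, for each fixed $K$ and $\epsilon$,

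$$E\ell(t)\ge E\min\Big\{\frac{\kappa_k\zeta^2}{1+2\epsilon},\,K\Big\}-o(1),\qquad\zeta\sim N(0,1).$$

Integrate over the set, and then let $K\to\infty$ and $\epsilon\to0$. This yields $\liminf\mathcal R/L\ge\kappa_k$. □

### Proof of Proposition 1

Given $r$, the variable $u$ is normal with mean $\gamma r$ and constant variance. Thus $E|V-u|=E\psi(V-\gamma r)$, where $\psi$ is smooth, even, strictly convex and 1-Lipschitz. The unconstrained minimizer $\gamma r$ has mean zero, which gives $\kappa_1$. The rule $V_0=\sqrt\gamma\,r$ has law $G$, so $\kappa_k\le E|V_0-u|$.

Let $V^{(k)}$ match $k$ moments and come within $1/k$ of $\kappa_k$. By the method of moments, its law tends to $G$ in the Wasserstein distance $W_1$. Among couplings of $G$ with the law of $\gamma r$, the monotone coupling $(V_0,\gamma r)$ minimizes the convex cost $\psi$. Since $\psi$ is Lipschitz, $\liminf\kappa_k\ge E|V_0-u|$.

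Suppose $\kappa_k=E|V_0-u|$ for some $k$. A subgradient of $\kappa$ at $\mu$ gives a polynomial $f$ such that $V_0$ minimizes $E\{\psi(V-\gamma r)-f(V)\}$ over all rules. Perturbing $V_0$ by small multiples of bounded functions of $r$ yields

$$\psi'\big((1-\sqrt\gamma)v\big)=f'(v)\quad\text{for all }v .$$

The left side is bounded and nonconstant, so it is not a polynomial. This is a contradiction. □

### Proof of Theorem 5

*Consistency of the pilot.* By the Glivenko–Cantelli theorem, $\hat G*H\Rightarrow G*H$ almost surely. Dividing characteristic functions gives $\hat G\Rightarrow G$. The density of $H$ is bounded, continuous and positive, so the posterior is weakly continuous jointly in the prior and in $r$. Hence $d(\hat\Pi_r,\Pi_r)\to0$ uniformly on compact sets of $r$. Since $d$ is bounded,

$$\frac1m\sum_id(\hat\Pi_{r_i},\Pi_{r_i})\to0\quad\text{almost surely}. \tag{10}$$

*Calibration.* Let $\Omega$ be the event that the true posteriors $\Pi_{r_i}$ are calibrated and $\hat\mu_{2k+2}\le Eu^{2k+2}+1$. The variables $\int w^j\,\Pi_{r_i}(dw)-\chi_j(r_i)$ are iid and centered, with all moments finite. The same is true of $\chi_{2k+2}(r_i)-Eu^{2k+2}$. The inequalities of Rosenthal and Markov give $P(\Omega^c)=O(m^{-N})$ for every $N$.

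By contraction and Jensen's inequality, the loss is at most $2\sum_iu_i^2+2m(|\hat\mu_2|+1)$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1)$ to the risk.

On $\Omega$, the true posteriors are candidates in the minimization that defines the $Q_i$. So

$$\frac1m\sum_id(Q_i,\Pi_{r_i})\le\frac2m\sum_id(\hat\Pi_{r_i},\Pi_{r_i})+\frac1m .$$

On $\Omega$, both families also have bounded average moments of order $2k+2$. For $K\ge1$, truncating Lipschitz test functions gives

$$W_1(Q,\Pi)\le CK\,d(Q,\Pi)+K^{-1}\int w^2\,(Q+\Pi)(dw).$$

Together with (10) and bounded convergence, this shows

$$E\Big[\frac1m\sum_iW_1(Q_i,\Pi_{r_i});\,\Omega\Big]\to0. \tag{11}$$

*The risk.* Let $V_i'$ be a second set of independent draws from the $Q_i$. Let $\boldsymbol B_{()}$ and $\boldsymbol B'_{()}$ be the two sorted vectors. Taking the expectation over the draws only,

$$\|\hat{\boldsymbol\theta}^{\,c}_{()}-\boldsymbol\theta_{()}\|^2=E_{V,V'}\Big\{\|\boldsymbol B_{()}-\boldsymbol\theta_{()}\|^2-\tfrac12\|\boldsymbol B_{()}-\boldsymbol B'_{()}\|^2\Big\}.$$

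Condition on $\boldsymbol r$, which determines $\Omega$ and the $Q_i$. The triples $(u_i,V_i,V_i')$ are then independent, and independent of the $X_i$. On $\Omega$, Theorem 1 with $q=2k+2$ applies uniformly to the pairs $(u_i,V_i)$ and to the pairs $(V_i',V_i)$.

For the first pairs, $|\Delta_j|\le2b^{1/4}m^{-1/2}$, so $D=O(\sqrt b)=o(L)$. For the second, $D=0$. Also $mb^{2-2k}=o(L)$. The conditional risk on $\Omega$ is therefore

$$\frac Lm\sum_iE\Big[\,|u_i-V_i|-\tfrac12|V_i-V_i'|\ \Big|\ \boldsymbol r\Big]+o(L).$$

The $i$th summand differs from $\frac12E[\,|u_i-u_i'|\mid r_i]$ by at most $2W_1(Q_i,\Pi_{r_i})$. By (11), the risk is $L\{\frac12E|u-u'|+o(1)\}$. The constant is positive, because $G$ is nondegenerate and $H$ has a positive density. Theorem 4 completes the proof. □
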